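# A Short Convergence Proof for the UPSS Iteration Method for Non-Hermitian Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Dou, Yang and Wu for their Uzawa-type (UPSS) iteration method. The assumptions are theirs: the $(1,1)$-block of the saddle-point matrix has a positive definite Hermitian part, the $(1,2)$-block has full column rank, the $(2,2)$-block is zero, the two preconditioning matrices are Hermitian positive definite, and the two parameters are positive. We observe that the method is a shift-splitting of the whole saddle-point matrix, and that the known restriction on the parameters says exactly that the shift is positive definite. Convergence then follows from one scalar equation, linear in the eigenvalue. Under the same assumptions, the restriction is also shown to be necessary for convergence from all initial vectors.

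**AMS subject classifications:** 65F08, 65F10

**Key words:** Saddle-point problems, Uzawa method, shift-splitting, convergence, necessary and sufficient condition.

## 1. Introduction

This paper is concerned with the iterative solution of the saddle-point system

$$
\mathcal{A}x:=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}=:b. \tag{1.1}
$$

Throughout, $A\in\mathbb{C}^{n\times n}$ is positive definite, in the sense that $H=(A+A^*)/2$ is Hermitian positive definite, and $B\in\mathbb{C}^{n\times m}$ has full column rank, with $1\le m\le n$. These assumptions make $\mathcal A$ nonsingular. For the origins of such systems and a survey of solvers, see [3].

The Uzawa method [1] updates $u$ and $v$ in turn, at the cost of one solve with $A$ per step. Dou, Yang and Wu [5] replaced $A$ in this solve by $(\alpha P+A)/2$, a preconditioned form of the shift-splitting of Bai et al. [2], and used a step length $\tau$ and a preconditioner $Q$ in the update of $v$. They called the resulting scheme the UPSS method. Their main result [5, Theorem 3.1] is that, for Hermitian positive definite $P$ and $Q$ and any $\alpha>0$, the method converges whenever

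$$
0<\tau<\frac{2\alpha}{\lambda_{\max}(Q^{-1}B^*P^{-1}B)}. \tag{1.2}
$$

The proof in [5], which is the only one known to us, rests on four lemmas. It first excludes the eigenvalue $1$, and treats eigenvectors with a zero second block by a norm bound from [2]. It then eliminates the second block to obtain a complex quadratic equation for the eigenvalue. The roots are located by means of a criterion for such equations; see [9].

A separate line of work applies the shift-splitting to all of $\mathcal A$, writing

$$
\mathcal A=\tfrac12(\mathcal W+\mathcal A)-\tfrac12(\mathcal W-\mathcal A) \tag{1.3}
$$

with a Hermitian positive definite shift $\mathcal W$. Cao et al. [4] took a multiple of the identity, and Salkuyeh et al. [11] took $\operatorname{diag}(\alpha I,\beta I)$, both for a symmetric positive definite $(1,1)$-block. Salkuyeh and Rahimian [12] used block diagonal shifts for singular problems, and Masoudi and Salkuyeh [8] allowed arbitrary Hermitian positive definite shifts for positive semidefinite systems. The eigenvector arguments in [11, 12] are the closest models for the one used below.

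In this work, we show that the UPSS splitting is itself of the form (1.3), with a Hermitian shift that is not block diagonal. Condition (1.2) is precisely the positive definiteness of this shift. The theorem of [5] follows in a few lines, with no quadratic equation, no root criterion and no separate treatment of special eigenvalues. The same identification shows that, for $\alpha,\tau>0$, condition (1.2) is also necessary.

The underlying devices are not new. He and Yuan [6] used a block metric with the coupling matrix off the diagonal to analyze primal-dual algorithms for convex-concave problems. Our proof of necessity uses a decreasing Hermitian form, as in the classical results of Reich [10], Stein [13] and Householder [7]. Our contribution is to identify the shift in the UPSS method, and thereby obtain the short proof and the converse. No result of the cited papers is used in the proofs.

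Section 2 recalls the UPSS method and writes it in the form (1.3). Section 3 contains the convergence proof and the converse, and Section 4 concludes the paper.

## 2. The UPSS Iteration Method

The scheme of [5] is as follows.

**Method 2.1 (The UPSS Method).** Fix Hermitian positive definite matrices $P\in\mathbb{C}^{n\times n}$ and $Q\in\mathbb{C}^{m\times m}$, and parameters $\alpha,\tau>0$. Starting from $u_0\in\mathbb{C}^n$ and $v_0\in\mathbb{C}^m$, set

$$
\begin{cases}
u_{k+1}=u_k+2(\alpha P+A)^{-1}(f-Au_k-Bv_k),\\
v_{k+1}=v_k+\tau Q^{-1}(B^*u_{k+1}-g),
\end{cases}
\qquad k=0,1,2,\ldots. \tag{2.1}
$$

In practice $P$ and $Q$ are chosen to approximate $A$ and $B^*A^{-1}B$, but nothing below depends on this. The matrix $\alpha P+A$ is invertible because its Hermitian part is positive definite.

Multiply the two lines of (2.1) by $(\alpha P+A)/2$ and $Q/\tau$, respectively. With $x_k=(u_k^*,v_k^*)^*$, they become $\mathcal Mx_{k+1}=\mathcal Nx_k+b$, where

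$$
\mathcal M=\begin{pmatrix}\frac12(\alpha P+A)&0\\-B^*&\frac1\tau Q\end{pmatrix},\qquad
\mathcal N=\begin{pmatrix}\frac12(\alpha P-A)&-B\\0&\frac1\tau Q\end{pmatrix}. \tag{2.2}
$$

Here $\mathcal M$ is nonsingular and $\mathcal M-\mathcal N=\mathcal A$. We call the method *convergent* if $x_k$ tends to the solution of (1.1) for every $x_0$. As for any stationary iteration, this is equivalent to $\rho(\mathcal T)<1$, where $\mathcal T=\mathcal M^{-1}\mathcal N$ and $\rho$ denotes the spectral radius.

The key observation is that the sum of the two matrices in (2.2),

$$
\mathcal W:=\mathcal M+\mathcal N=\begin{pmatrix}\alpha P&-B\\-B^*&\frac2\tau Q\end{pmatrix}, \tag{2.3}
$$

is Hermitian. Thus

$$
\mathcal M=\tfrac12(\mathcal W+\mathcal A),\qquad \mathcal N=\tfrac12(\mathcal W-\mathcal A), \tag{2.4}
$$

which is the shift-splitting (1.3).

## 3. Convergence Results

We partition vectors as $z=(p^*,q^*)^*$, with $p\in\mathbb{C}^n$ and $q\in\mathbb{C}^m$. Since $p^*Bq-q^*B^*p$ is purely imaginary,

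$$
\operatorname{Re}(z^*\mathcal Az)=p^*Hp. \tag{3.1}
$$

The only preparation needed is a Schur complement calculation.

**Lemma 3.1.** *Let $P$ and $Q$ be Hermitian positive definite, $B$ have full column rank, and $\alpha,\tau>0$. Then $\mathcal W$ is positive definite if and only if (1.2) holds.*

*Proof.* With $r=p-\alpha^{-1}P^{-1}Bq$, completing the square gives

$$
z^*\mathcal Wz=\alpha\,r^*Pr+\Big(\frac2\tau\,q^*Qq-\frac1\alpha\,q^*B^*P^{-1}Bq\Big).
$$

Hence $\mathcal W$ is positive definite if and only if the term in parentheses is positive for all $q\ne0$. This means that

$$
\frac{2\alpha}{\tau}>\max_{q\neq0}\frac{q^*B^*P^{-1}Bq}{q^*Qq}=\lambda_{\max}(Q^{-1}B^*P^{-1}B),
$$

which is (1.2), the maximum being positive. $\square$

We can now prove the theorem of Dou, Yang and Wu.

**Theorem 3.1.** *Suppose that $A$ is positive definite, $B$ has full column rank, and $P$ and $Q$ are Hermitian positive definite. For every $\alpha>0$ and every $\tau$ satisfying (1.2), the UPSS method is convergent.*

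*Proof.* Let $\mathcal Nz=\lambda\mathcal Mz$ with $z=(p^*,q^*)^*\ne0$. Then $p\neq0$, since otherwise the first block row would give $Bq=0$, and hence $z=0$. By Lemma 3.1 and (3.1), the numbers $w=z^*\mathcal Wz$ and $a=z^*\mathcal Az$ therefore satisfy $w>0$ and $\operatorname{Re}a>0$. Multiplying the eigenvalue equation by $2z^*$ and using (2.4), we obtain

$$
w-a=\lambda\,(w+a). \tag{3.2}
$$

Since $|w+a|^2-|w-a|^2=4w\operatorname{Re}a>0$, it follows that $|\lambda|<1$. $\square$

**Remark 3.1.** The quadratic equation in [5] arises because $q$ is eliminated before the eigenvalue equation is tested against $p$. Testing against the whole eigenvector keeps (3.2) linear in $\lambda$. No division by $\lambda-1$ occurs, and the case $q=0$ needs no attention of its own.

The proof of Theorem 3.1 is complete at this point. We next use the same matrix $\mathcal W$ to establish the converse, which is not stated in [5].

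**Theorem 3.2.** *Suppose that $A$ is positive definite, $B$ has full column rank, $P$ and $Q$ are Hermitian positive definite, and $\alpha,\tau>0$. If the UPSS method is convergent, then (1.2) holds.*

*Proof.* Take any $z_0\in\mathbb{C}^{n+m}$ and let $z_k=\mathcal T^kz_0$, so that $z_k\to0$. By (2.4), the relation $\mathcal Mz_{k+1}=\mathcal Nz_k$ reads

$$
\mathcal W(z_k-z_{k+1})=\mathcal A(z_k+z_{k+1}).
$$

Multiply by $(z_k+z_{k+1})^*$ and take real parts. As $\mathcal W$ is Hermitian, the mixed terms on the left drop out, and (3.1) yields

$$
z_k^*\mathcal Wz_k-z_{k+1}^*\mathcal Wz_{k+1}\ge0.
$$

The sequence $z_k^*\mathcal Wz_k$ is thus nonincreasing with limit $0$, so $z_0^*\mathcal Wz_0\geq0$. Hence $\mathcal W$ is positive semidefinite. Moreover, $\mathcal W=\mathcal M(I+\mathcal T)$ is nonsingular because $\rho(\mathcal T)<1$. Therefore $\mathcal W$ is positive definite, and Lemma 3.1 gives (1.2). $\square$

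Setting $\tau=\alpha$ in the two theorems turns the sufficient condition of [5, Corollary 3.1] into an equivalence.

**Corollary 3.1.** *Suppose that $A$ is positive definite, $B$ has full column rank, $P$ and $Q$ are Hermitian positive definite, and $\alpha=\tau>0$. Then the UPSS method is convergent if and only if*

$$
\lambda_{\max}(Q^{-1}B^*P^{-1}B)<2.
$$

## 4. Conclusion

We have identified the UPSS method as a shift-splitting of the saddle-point matrix with the Hermitian shift (2.3). This reduces the convergence theorem of [5] to a completion of the square and the scalar equation (3.2). Under the assumptions of that theorem, (1.2) describes exactly the positive parameters for which the method converges. In particular, for fixed $B$, $P$ and $Q$, this set of parameters is the same for every positive definite $A$.

The rate of convergence does depend on $A$, and the choice of the best parameters within (1.2) is not addressed here.
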